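# THE WORST CASE OF LASSERRE'S METHOD ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a polytope with nonempty interior be given by linear inequalities. We ask how large the error of Lasserre's relaxation of order $k$ can be, relative to the range of the objective, when the shape of the polytope is allowed to vary. For quadratic objectives on polygons with at most $m\ge5$ edges, we construct examples with error at least $c\,k^{-2-2/(m-4)}$, and we prove that this exponent is exact for each fixed $m$. Thus the rate $k^{-4}$, known for each single polygon, becomes $k^{-3+o(1)}$ on the class of hexagons. If the number of inequalities is unrestricted, the worst error for quadratic objectives in $n\ge2$ variables has the order $n^2/(k(k+n))$ for all $k\ge3$. For degree $d\ge2$ and $k\ge Cnd\log d$, it lies between $c(nd/k)^2$ and $C(nd\log d/k)^2$.

## 1. Introduction to Lasserre's method on polytopes

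We write $\mathbb R[\bar X]_k$ for the real polynomials of degree at most $k$ in $\bar X=(X_1,\dots,X_n)$, and we call the elements of $\mathbb R[\bar X]_1$ *affine*.

**General assumption.** The polynomials $g_1,\dots,g_m$ are affine, and
$$S:=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_m(x)\ge0\}$$
is compact with nonempty interior.

Let $f$ be a nonconstant polynomial with minimum $f^*$ and maximum $f^{\max}$ on $S$. Put $g_0:=1$. Let $M_k$ consist of all $\sum_{i=0}^m\sigma_ig_i$ where each $\sigma_i$ is a sum of squares with $\deg(\sigma_ig_i)\le k$. In the notation of Schweighofer [Sch], Lasserre's relaxations [Las] of order $k\ge\deg f$ are:

$(P_k)$ minimize $L(f)$ over all linear $L:\mathbb R[\bar X]_k\to\mathbb R$ with $L(1)=1$ and $L(M_k)\subseteq[0,\infty)$;

$(D_k)$ maximize $a\in\mathbb R$ subject to $f-a\in M_k$.

The cone $M_k$ is closed, and the optimal values $P_k^*$ and $D_k^*$ agree [Sch, Theorem 19, Corollary 21]. They converge to $f^*$.

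Polytopes play a special role in [Sch, Corollary 14]. Here the point $L(\bar X):=(L(X_1),\dots,L(X_n))$ lies in $S$ for every feasible $L$. Hence $f^*$ is enclosed between $P_k^*$ and $f(L(\bar X))$. If the minimizer is unique and the relaxations are solved nearly to optimality, these intervals shrink to a point. The underlying convergence proof [Sch, Lemma 8] uses an exponent that depends on $m$ and on the shape of $S$. We ask how fast the left endpoint can be guaranteed to approach $f^*$ when nothing is known about the shape.

By Farkas' lemma, every affine polynomial that is nonnegative on $S$ is a nonnegative combination of $g_0,\dots,g_m$. Therefore $M_k$ depends only on $S$, and the *relative error*
$$\frac{f^*-P_k^*}{f^{\max}-f^*}\tag{1}$$
is an affine invariant of $(S,f)$. We consider two suprema of (1):

- $e_m(k)$ is taken over all polygons in $\mathbb R^2$ with at most $m$ edges and all $f$ of degree at most $2$.
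- $E(n,d,k)$ is taken over all polytopes in $\mathbb R^n$ and all $f$ of degree at most $d$.

Much is known when $S$ is fixed. General rates were obtained by Nie and Schweighofer [NS] and by Baldi and Mourrain [BM]. For a fixed Archimedean system of inequalities, the worst rate is $\log^4k/k^2$ [BG+, ZG]. Blomenhofer et al. have announced, with formally verified proofs, bounds that give $O(k^{-2})$ on each polytope and $O(k^{-4})$ on each simple polytope, in particular on each polygon [BG+, Remark 2.24, Theorem 2.19]. The constants depend on the $g_i$. For the cube see also [BS, GKV], and for a bound of order $n^2/k^2$ on the sphere see [FF].

Our first result shows that the rate $k^{-4}$ is not uniform, even for hexagons, and determines what replaces it.

**Theorem 1.** *Let $m\ge5$ and $\gamma:=2+\frac2{m-4}$.*

*(i) For all $k\ge3$, we have $e_m(k)\ge\frac18(100k)^{-\gamma}$.*

*(ii) For every $\eta>0$, we have $e_m(k)\le k^{-\gamma+\eta}$ for all $k\ge k_0(m,\eta)$.*

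For $m=5,6,7,8$ the exponents are $4,3,\frac83,\frac52$. With $m\ge4+\log k$ edges, the error already reaches the order $k^{-2}$. Our second result shows that further inequalities do no more harm, and it determines the influence of the dimension.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge2$.*

*(i) For all $k\ge3$,*
$$c\,\frac{n^2}{k(k+n)}\le E(n,2,k)\le C\,\frac{n^2}{k(k+n)}.$$

*(ii) For all $d\ge2$ and $k\ge Cnd\log d$,*
$$c\Big(\frac{nd}k\Big)^2\le E(n,d,k)\le C\Big(\frac{nd\log d}k\Big)^2.$$

So, for fixed $d\ge2$, the order needed to guarantee a relative error $\varepsilon\le1$ on all polytopes is $\Theta(n/\sqrt\varepsilon)$. We do not know whether the factors $k^\eta$ and $\log d$ can be removed.

We shall often use the following rule without mention.

**Lemma 3.** *Let $h$ be affine with $h(S)\subseteq[a,b]$, where $a<b$. Let $P\in\mathbb R[T]$ be nonnegative on $[a,b]$ and of degree at most $2e+1$. Then $\sigma P(h)\in M_k$ for every sum of squares $\sigma$ with $\deg\sigma+2e+1\le k$.*

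*Proof.* By the Markov–Lukács theorem, $P=(T-a)s_1+(b-T)s_2$ with sums of squares $s_i$ of degree at most $2e$. Apply Farkas' lemma to $h-a$ and $b-h$. $\square$

Nonnegative univariate polynomials and binary forms are sums of squares. Hence, degrees permitting, a feasible $L$ satisfies $L(q)^{2j}\le L(q^{2j})$, and $q\mapsto L(q^{2j})^{1/2j}$ is a seminorm.

*Remark 4.* Let $x^*$ be a minimizer and $k\ge3$. By Lemma 3, adding $\varepsilon\sum_i(X_i-x_i^*)^2$ to $f$ changes $P_k^*$ by $O(\varepsilon)$. Our lower bounds therefore remain valid for objectives with a unique minimizer, which is the situation of [Sch, Corollary 14].

Section 2 contains the polygons for Theorem 1(i). The idea of bounding the multipliers of a certificate and then applying a classical polynomial inequality is due to Stengle [Ste] and is also used in [BS]. In Section 3 we prove Theorem 1(ii). There we reweight $L$ by sums of squares, a standard device in rounding algorithms [BKS]; squared kernels also appear in [GKV]. Section 4 gives the lower bounds of Theorem 2 and treats low orders. Section 5 treats high orders, using Anderson's Weyl calculus [And] and the Bourgain–Milman inequality [BoM]. The inequalities of Bernstein and Markov can be found in [BE].

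## 2. Slow convergence on polygons

We call the variables $X,Y$ and minimize $f:=Y-X^2$. Define $\theta,\beta\in(0,1)$ by
$$\theta^{m-4}=\frac1{100k},\qquad\beta:=\theta^{m-3},\qquad\text{so that}\quad\beta^2=(100k)^{-\gamma}.$$
Let $S$ be the convex hull of $(0,0)$, $(0,1)$ and the points
$$(\pm\theta^i,\theta^{2i}),\qquad i=m-3,\ m-5,\ \dots,\quad i\ge0.$$
Then $f^*=0$ and $f^{\max}=1$. The polygon has $m$ edges, given by the following polynomials:

- $g_\pm:=Y\mp\beta X$;
- $Y\mp(a+b)X+ab$, where $a<b=a/\theta^2$ are consecutive positive abscissae;
- $1-Y$ if $m$ is odd, and $\theta(1-Y)\mp(1-\theta^2)X$ if $m$ is even.

The geometric progression of the vertices leaves room in $S$ for a long arc of a parabola. This arc will force the multipliers of $g_\pm$ to be nearly constant near the origin.

*Proof of Theorem 1(i).* Since $P_k^*=D_k^*$, it suffices to show that $f+\beta^2/8\notin M_k$. Suppose there is a representation, and let $\sigma_\pm$ be the multipliers of $g_\pm$ in it. Consider the arc
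$$Y=\frac{4X^2-\beta^2}{\theta^2},\qquad|X|\le\frac\theta4.$$
At its points with $|X|\ge\beta$, we have $3X^2/\theta^2\le Y\le\frac14$. Hence $g_\pm\ge f\ge2\beta^2$ there. Moreover,
$$(a+b)|X|-ab\le\frac{(a+b)^2}{4ab}X^2\le\frac{X^2}{\theta^2}\le Y,$$
and the inequalities of the third kind hold as well. So these points lie in $S$, and at these points
$$0\le\sigma_\pm\le\frac{f+\beta^2/8}{g_\pm}\le\frac{17}{16}.$$

Parametrize the arc by $X=\theta T/4$, $T\in[-1,1]$. Let $P\in\mathbb R[T]$ be the restriction of $\sigma_+$ or $\sigma_-$, and let $\mu$ be the maximum of $|P|$ on $[-1,1]$. Then $\deg P\le2k$, and $|P|\le\frac{17}{16}$ for $T_0\le|T|\le1$, where
$$T_0:=\frac{4\beta}\theta=\frac1{25k}.$$
Bernstein's inequality gives $|P'|\le3k\mu$ on $[-T_0,T_0]$. Thus $\mu\le\frac{17}{16}+\frac3{25}\mu$, and so $\mu\le\frac54$. The points $p_\pm:=(\pm\beta/2,0)$ correspond to $T=\pm T_0/2$. Therefore
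$$|\sigma(p_+)-\sigma(p_-)|\le3k\mu T_0\le\tfrac3{20}\qquad\text{for }\sigma\in\{\sigma_+,\sigma_-\}.$$

At $p_+$ and $p_-$, all defining polynomials except $g_\pm$ are nonnegative. Each of $g_+,g_-$ takes the value $\beta^2/2$ at one of these points and $-\beta^2/2$ at the other. Evaluating the representation at both points and adding, we get
$$-\frac{\beta^2}4\ge-2\cdot\frac{\beta^2}2\cdot\frac3{20},$$
which is false. $\square$

## 3. Optimality of the exponent

We first show that a feasible solution can be concentrated near one point at almost no cost. This needs a partition of unity by sums of squares.

**Lemma 5.** *For each $j\ge1$ there is $C_j$ with the following property. For all integers $r\ge1$ and all $0<\varepsilon\le\frac12$, there are $z_0,\dots,z_r\in[0,1]$ and sums of squares $\pi_0,\dots,\pi_r\in\mathbb R[T]$ of degree at most $C_jr\log(1/\varepsilon)$ such that, on $[0,1]$,*
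$$1-\varepsilon\le\sum_l\pi_l\le1\quad\text{and}\quad\sum_l\pi_l\xi_l^{2j}\le C_j,\qquad\text{where }\xi_l:=\frac{T-z_l}{\sqrt{z_l}/r+1/r^2}.$$

*Proof.* Write $T=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$. Put $\vartheta_l:=\pi l/(2r)$ and $z_l:=\sin^2\vartheta_l$, and set
$$\Phi(\vartheta):=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^{2j+2},\qquad\varphi_l:=\Phi(\vartheta-\vartheta_l)+\Phi(\vartheta+\vartheta_l).$$
Each $\varphi_l$ is an even trigonometric polynomial in $2\vartheta$, hence a polynomial in $T$, of degree at most $(j+1)r$. With constants depending on $j$,
$$0\le\varphi_l\le C(1+r|\vartheta-\vartheta_l|)^{-2j-2},\qquad|\xi_l|\le(1+r|\vartheta-\vartheta_l|)^2,$$
and $\varphi_l\ge c$ if $|\vartheta-\vartheta_l|\le\pi/(4r)$. After scaling, $\omega:=\sum_l\varphi_l^2$ therefore satisfies $c\le\omega\le1$ on $[0,1]$, and $\sum_l\varphi_l^2\xi_l^{2j}\le C$ there.

Let $\nu$ be the least odd number with $(1-c)^\nu\le\varepsilon$. Put $\pi_l:=\varphi_l^2\sum_{i<\nu}(1-\omega)^i$. As $\nu$ is odd, $\pi_l\ge0$ on $\mathbb R$. Finally, $\sum_l\pi_l=1-(1-\omega)^\nu$, and $\pi_l\le\varphi_l^2/c$ on $[0,1]$. $\square$

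**Lemma 6.** *Fix $m,N\in\mathbb N$ and $0<\eta<1$. Let $k\ge k_0(m,N,\eta)$ and $\delta:=k^{\eta-1}$. Suppose that $S$ is defined by at most $m$ inequalities and $L$ is feasible for $(P_k)$. Let $q=\pm u_1^2\pm u_2^2\pm u_3^2$, where the $u_i$ are affine with $|u_i|\le1$ on $S$.*

*Then there are a feasible solution $L'$ of $(P_{N+1})$ and a seminorm on $\mathbb R[\bar X]_1$ with $\|1\|=1$ such that the following holds. Here $p:=L'(\bar X)\in S$, and $h$ is any affine polynomial with $0\le h\le1$ on $S$.*

*(a) $L'(q)\le L(q)+\delta^4$.*

*(b) $\|h-h(p)\|\le\delta\sqrt{h(p)}+\delta^2$.*

*(c) $|L'(h\ell_1\cdots\ell_i)|\le(h(p)+k^{-N})\|\ell_1\|\cdots\|\ell_i\|$ for all $i\le N$ and all affine $\ell_1,\dots,\ell_i$.*

*Proof.* Constants may depend on $m,N,\eta$. Discard constant $g_i$ and scale the others to have maximum $1$ on $S$. Apply Lemma 5 with
$$j:=\lceil(2N+16)/\eta\rceil,\qquad r:=\lceil k^{1-\eta/4}\rceil,\qquad\varepsilon:=k^{-4}.$$
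For a multi-index $\mathbf l$, put $\pi_{\mathbf l}:=\prod_i\pi_{l_i}(g_i)$, and let $\Pi:=\sum_{\mathbf l}\pi_{\mathbf l}$. These are sums of squares of degree $o(k)$. Applying Lemma 3 to one factor at a time, we obtain
$$(1-\varepsilon)^mL(u^2)\le L(\Pi u^2)\le L(u^2)\le1\qquad\text{for }u\in\{1,u_1,u_2,u_3\},$$
as well as $\sum_{\mathbf l}L\big(\pi_{\mathbf l}\,\xi_{l_i}(g_i)^{2j}\big)\le C$ for each $i$.

Indices with $L(\pi_{\mathbf l})=0$ may be dropped, because $0\le L(\pi_{\mathbf l}u^2)\le L(\pi_{\mathbf l})$. For the others, $L_{\mathbf l}:=L(\pi_{\mathbf l}\,\cdot\,)/L(\pi_{\mathbf l})$ is feasible for $(P_{2j+1})$. Consider the numbers
$$L_{\mathbf l}(q)+k^{-4}\sum_iL_{\mathbf l}\big(\xi_{l_i}(g_i)^{2j}\big).$$
Their mean with weights $L(\pi_{\mathbf l})$ is at most $L(q)+Ck^{-4}$. Choose an index at which the mean is not exceeded, and set $L':=L_{\mathbf l}$. This gives (a).

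Write $|\ell|_{2j}:=L'(\ell^{2j})^{1/2j}$ and define
$$\|\ell\|:=|\ell(p)|+k^{\eta/2}\,|\ell-\ell(p)|_{2j}.$$
Since $|L(q)|,|L'(q)|\le3$, we have $|\xi_{l_i}(g_i)|_{2j}\le Ck^{2/j}$. With $z:=z_{l_i}$ and $\delta_0:=Ck^{3\eta/8-1}$, it follows that
$$|g_i(p)-z|\le|g_i-z|_{2j}\le\delta_0\sqrt z+\delta_0^2.$$
Hence $\sqrt z\le\sqrt{g_i(p)}+2\delta_0$ and $|g_i-g_i(p)|_{2j}\le6(\delta_0\sqrt{g_i(p)}+\delta_0^2)$. By Farkas' lemma, $h=c_0+\sum c_ig_i$ with $0\le c_i\le1$. Thus
$$|h-h(p)|_{2j}\le6m\big(\delta_0\sqrt{h(p)}+\delta_0^2\big),$$
which proves (b) for large $k$.

For (c), let $s:=k^{\eta/4}$ and $|\ell|_{2j}\le1$. We have $\pm T^i\le s^i+s^{i-2j}T^{2j}$ on $\mathbb R$, and $L'(h\ell^{2j})\le L'(\ell^{2j})\le1$. Therefore $|L'(h\ell^i)|\le s^i(h(p)+k^{-N})$. Polarization costs a factor $i^i/i!\le e^i\le s^i$ and yields
$$|L'(h\ell_1\cdots\ell_i)|\le(h(p)+k^{-N})\prod_\nu k^{\eta/2}|\ell_\nu|_{2j}.$$
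Now (c) follows by writing $\ell_\nu=\ell_\nu(p)+(\ell_\nu-\ell_\nu(p))$ and expanding. $\square$

The main case of the next proof rests on the following alternative. If $L'$ is spread out along the conic $f=0$, then vertices must occur at many scales around $p$. Since there are only $m$ vertices, few are left near $p$, and then $f$ has a local certificate.

*Proof of Theorem 1(ii).* Let $n=2$, $\deg f\le2$, $f^*=0$ and $f^{\max}=1$. Let $L$ be feasible for $(P_k)$. Fix $0<\eta<1$ and an odd $N\ge2+4/\eta$. Constants may depend on $m$ and $\eta$, and $k$ is large. We shall show
$$L(f)\ge-Ck^{4\eta}\delta^\gamma,\qquad\delta:=k^{\eta-1}.\tag{2}$$
This suffices, because $\gamma\le4$ and $\eta$ is arbitrary. The homogenization of $f$ is a quadratic form on $\mathbb R^3$ that is nonnegative on the cone over $S$.

**Case 1: the form has at most one negative eigenvalue.** If it has none, then $L(f)\ge0$. Otherwise it is negative exactly on $\Gamma\cup-\Gamma$, for an open convex cone $\Gamma$. Separate $\Gamma$ and $-\Gamma$ from the cone over $S$. This gives affine $h_1,h_2\ge0$ on $S$, each with maximum $1$ on $S$, whose homogenized product is negative on $\Gamma\cup-\Gamma$.

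By the homogeneous S-lemma [PT], $f-\alpha h_1h_2$ is a sum of squares for some $\alpha\ge0$. Evaluating at the midpoint of a maximizer of $h_1$ and a maximizer of $h_2$ shows $\alpha\le4$.

Apply Lemma 6 to $q:=h_1h_2=(\frac{h_1+h_2}2)^2-(\frac{h_1-h_2}2)^2$. If $h_1(p),h_2(p)\le4\delta^2$, then $|L'(q)|\le C\delta^4$ by (b) and (c). If, say, $h_2(p)>4\delta^2$, then $\|h_2-h_2(p)\|\le h_2(p)$, and (c) gives $L'(q)\ge-k^{-N}$. In both cases (2) follows.

**Case 2: the form has two negative eigenvalues.** Let $o\in S$ satisfy $f(o)=1$, and let $t$ be the polar form of $f$ at $o$, so that $t=1+\frac12\nabla f(o)\cdot(\bar X-o)$. Then
$$f=t^2-u^2-v^2$$
for a basis $t,u,v$ of $\mathbb R[\bar X]_1$ with $u(o)=v(o)=0$. Since $o$ is a maximizer, $t\le1$ on $S$. As $t,u,v$ have no common zero, $t>0$ on $S$.

Apply Lemma 6 to $q:=f$. Rotate $(u,v)$ so that $v(p)=0\le u(p)$, and put
$$w:=\frac{t+u}2,\qquad x:=\frac v2,\qquad y:=\frac{t-u}2,\qquad F:=\frac f4=wy-x^2.$$
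On $S$ we have $w,y\ge0$ and $2|x|\le w+y\le1$. Moreover $x(p)=0$ and $y(p)\le\tau:=w(p)$, with $\tau>0$.

The map $(u/t,v/t)$ sends $S$ onto a convex polygon in the unit disc. Project its vertices from an interior point onto the circle. The resulting inscribed polygon contains the given one. So there is a set of at least three and at most $m$ *nodes* $s\in\mathbb R\cup\{\infty\}$ with this property: the values of $(w,x,y)$ on $S$ lie in the cone generated by the vectors $(1,s,s^2)$, where $\infty$ stands for $(0,0,1)$. Number the nodes so that $|s_1|\le|s_2|\le\cdots$.

If a real interval $(a,b)$ contains no node, then
$$h_{ab}:=y-(a+b)x+abw\ge0\quad\text{on }S,$$
because its value at $(1,s,s^2)$ is $(s-a)(s-b)$. For $|a|,|b|\le1$, we always have $h_{ab}\le2$ on $S$.

*Step 1: reductions.* Property (b), applied to $w$, $y$ and $\frac{w+y}2+x$, gives
$$\|w-\tau\|,\ \|y-y(p)\|,\ \tfrac12\|x\|\ \le\ \delta\sqrt\tau+\delta^2.$$
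Put $\lambda:=\delta/\sqrt\tau$. If $\lambda>k^{-\eta}$, then (c) gives $|L'(F)|\le Ck^{4\eta}\delta^4$, and we are done. So let $\lambda\le k^{-\eta}\le\frac14$, and set
$$\omega:=\frac{w-\tau}\tau,\qquad\Delta:=\frac{\|x\|}\tau,\qquad\theta:=\frac\Delta\lambda.$$
Then $\|\omega\|\le2\lambda\le\frac12$, $\theta\le4$ and $\Delta\le1$. By (c), every affine $h$ with $0\le h\le3$ on $S$ satisfies
$$L'(wh)\ge\tfrac12\tau h(p)-2k^{-N}.\tag{3}$$
In particular,
$$L'(F)\ge\tfrac12\tau y(p)-2\tau^2\Delta^2-2k^{-N}.\tag{4}$$
We may thus assume $\Delta>0$ and $y(p)\le4\tau\Delta^2\le64\delta^2$. Then $\|y-y(p)\|\le9\delta^2$. Define
$$R:=\min\{1,\max\{|s_3|,\Delta\}\}\ \ge\Delta.$$

*Step 2: counting nodes.* We claim that
$$\theta^{m-3}\le CR.\tag{5}$$
Suppose that $\Delta\le a<b\le1$ and $(a,b)$ contains no node. Apply (b) to the three terms in
$$(a+b)x=(y-y(p))+ab(w-\tau)-(h_{ab}-h_{ab}(p)).$$
Since $h_{ab}(p)=y(p)+ab\tau$, we get $b\|x\|\le C(\delta\sqrt{ab\tau}+\delta^2)$. Hence
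$$b\theta\le C(\sqrt{ab}+\lambda)\le C(\sqrt{ab}+a/\theta).$$
It follows that $b<Qa$, where $Q:=C_1/\theta^2$ for a suitable constant $C_1\ge32$. The same holds for $(-b,-a)$. In other words, if $a\ge\Delta$ and $Qa\le1$, then both $(a,Qa)$ and $(-Qa,-a)$ contain a node.

Let $i:=\lfloor(m-3)/2\rfloor\ge1$ and $\beta:=Q^iR$. If $\beta\ge1$, then $\theta^{2i}\le CR$, and (5) follows from $\theta\le4$.

Now let $\beta<1$. Then $[-R,R]$ contains three nodes, so $[-\beta,\beta]$ contains at least $3+2i$. Since $w(o)=y(o)>0$, some node $s_*$ has $|s_*|\ge1$. Therefore $m=2i+4$, and $s_*$ is the only node outside $[-\beta,\beta]$.

Put $\ell:=x-y/s_*$. Checking at the nodes, we find $|\ell|\le2\beta w$ on $S$. Apply (b) to $w$ and to $(\ell+2\beta w)/(4\beta)$, which lies between $0$ and $w$. This gives $\|\ell-\ell(p)\|\le12\beta\tau\lambda$. Adding the contribution of $y$, we get $\theta\le12\beta+9\lambda$. As $\beta\ge Q\Delta\ge\lambda$, we conclude that $\theta\le21\beta$, which is (5).

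*Step 3: a local certificate.* Let $-1\le a<b\le1$ and $\rho>0$. Suppose that $(a-\rho,a)\cup(b,b+\rho)$ contains no node and
$$32(\Delta^2+a^2+b^2)\le\rho(b-a).\tag{6}$$
Put $\varepsilon:=0$ if $(a,b)$ contains no node, and $\varepsilon:=(b-a)^2/4$ otherwise. We claim that
$$L'(F)\ge-8\varepsilon\tau^2-Ck^{-4}.\tag{7}$$

Let $h:=h_{ab}+\varepsilon w$, $A:=x-aw$ and $B:=bw-x$. Then
$$F=wh+AB-\varepsilon w^2,\qquad A+B=(b-a)\tau(1+\omega).$$
Checking at the nodes shows that $h$, $A+h/\rho$ and $B+h/\rho$ are nonnegative on $S$. Also $h\le3$ on $S$. Since $N$ is odd, $G:=\sum_{\nu=0}^{N-3}(-\omega)^\nu$ is a sum of squares, and $(1+\omega)G=1+\omega^{N-2}$. So $L'$ is nonnegative on
$$G\Big(A^2\big(B+\tfrac h\rho\big)+B^2\big(A+\tfrac h\rho\big)\Big)=(b-a)\tau AB(1+\omega^{N-2})+\frac{hG(A^2+B^2)}\rho.$$
By (6),
$$\|A\|^2+\|B\|^2\le8\tau^2(\Delta^2+a^2+b^2)\le\tfrac14\tau^2\rho(b-a).$$
Thus (c) gives
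$$\frac{|L'(hG(A^2+B^2))|}{\rho(b-a)\tau}\le\frac\tau2\big(h(p)+3k^{-N}\big),\qquad|L'(AB\omega^{N-2})|\le Ck^{-\eta(N-2)}.$$
Hence $L'(AB)\ge-\frac12\tau h(p)-Ck^{-4}$. Together with (3) and $L'(w^2)\le8\tau^2$, this proves (7).

*Step 4: conclusion.* We show that
$$L'(F)\ge-C\tau^2\Delta^4/R^2-Ck^{-4}.\tag{8}$$
Let $K:=200$. If $R<K^7\Delta$, this follows from (4). Otherwise $(-R,R)$ contains no node except possibly $s_1$ and $s_2$. We apply Step 3 with the following choices.

- If $|s_1|\ge K\Delta$, take $a:=-\Delta$, $b:=\Delta$ and $\rho:=(K-1)\Delta$.
- If $|s_1|<K\Delta$ and $|s_2|\ge K^3\Delta$, take $a:=s_1$, $b:=s_1+K\Delta$ and $\rho:=(K^3-2K)\Delta$.
- Otherwise $|s_1|,|s_2|<K^3\Delta$. Take $a:=\min\{s_1,s_2\}$, $b:=\max\{s_1,s_2,a+K^7\Delta^2/R\}$ and $\rho:=R/2$.

In these cases, $\Delta^2+a^2+b^2$ is at most $3\Delta^2$, $6K^2\Delta^2$ and $3K^6\Delta^2$, respectively, so (6) holds. The condition on the nodes holds by construction. Either $\varepsilon=0$, or we are in the last case with $b-a=K^7\Delta^2/R$. This proves (8).

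Finally, take a weighted geometric mean of $R\ge\theta\lambda$ and (5):
$$R\ge c\,(\theta\lambda)^{\frac{m-5}{m-4}}\,\theta^{\frac{m-3}{m-4}}=c\,\theta^2\lambda^{\frac{m-5}{m-4}}.$$
Therefore $\tau^2\Delta^4/R^2\le C\tau^2\lambda^\gamma=C\tau^{2-\gamma/2}\delta^\gamma\le C\delta^\gamma$. Now (8) and (a) give (2). $\square$

## 4. Arbitrarily many inequalities: the lower bound and low orders

From now on, $c$ and $C$ are absolute constants. We write $|V|$ for the volume of a set $V$, $V^\circ$ for its polar, and $T_j$ for the Chebyshev polynomials.

**Proposition 7.** *For $n,d\ge2$ and $k\ge\max\{3,d\}$,*
$$E(n,d,k)\ge\lfloor d/2\rfloor^2\,\frac{n^2}{8k(k+n)}.$$

*Proof.* Let $r:=\lfloor(k-1)/2\rfloor$, and define $R>1$ by
$$R^2-1=\frac{(n-1)^2}{4r(r+n-2)}\ge\frac{n^2}{8k(k+n)}.$$
We use the argument behind the uncertainty principle on the sphere (compare [NW]). Let $\deg q\le r$ and $\int q^2=1$ on the unit sphere. Let $\xi$ be a linear form of norm $1$, and put $t:=\int\xi q^2$. For the spherical Laplacian and gradient,
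$$-\Delta\xi=(n-1)\xi,\qquad|\nabla\xi|^2=1-\xi^2,\qquad\int|\nabla q|^2\le r(r+n-2).$$
Since $\int\xi^2q^2\ge t^2$, we obtain
$$(n-1)t=2\int q\,\nabla q\cdot\nabla\xi\le2\sqrt{r(r+n-2)}\,\sqrt{1-t^2}.$$
Hence $tR\le1$.

Let $L$ be the mean over the sphere of radius $R$. We have just shown that $L(q^2(1-\xi))\ge0$ whenever $\deg q\le r$. So $L$ is feasible for $(P_k)$ on every polytope containing the unit ball. Take $e:=\lfloor d/2\rfloor$ and $f:=-T_e(2\sum X_i^2-1)$. Then $L(f)\le-1-2e^2(R^2-1)$. As the polytope shrinks to the ball, $f^*\to-1$, while $f^{\max}=1$. $\square$

This proves both lower bounds in Theorem 2. The next result gives the upper bound in (i) for $k=O(n)$. For larger $k$, that bound follows from (ii).

**Proposition 8.** *For $k\ge3$, we have $E(n,2,k)\le C(1+n/k)$.*

*Proof.* Let $f^*=0$, $f^{\max}=1$, and let $L$ be feasible. Translate so that $L(\bar X)=0$. Then $S\subseteq D:=S-S$. Write the quadratic part of $f$ as $8Q$, where $Q=\bar X^TA\bar X$ with $A$ symmetric. Then $L(f)\ge8L(Q)$.

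From $4Q(u-v)=f(u)+f(v)-2f(\frac{u+v}2)$ we get $|Q|\le\frac12$ on $D$. By polarization, $AD\subseteq D^\circ$. The positive semidefinite matrix $Z:=(L(X_iX_j))$ satisfies $y^TZy\le1$ on $D^\circ$, so $ZD^\circ\subseteq D$. Thus $ZA$ has spectral radius at most $1$, and $|L(Q)|=|\operatorname{tr}ZA|\le n$. This settles $k\le6$.

For $k\ge7$, put $j:=\lfloor(k-1)/6\rfloor$ and $\Omega:=\frac12D^\circ$. For $y\in\Omega$, the affine polynomial $h:=1+y\cdot\bar X$ has values in $[\frac12,\frac32]$ on $S$. Let $\sigma:=\int_\Omega h^{2j-1}dy$. If $\nu$ is the outer normal at $y\in\partial\Omega$, then $|\nu\cdot Ax|\le2\,\nu\cdot y$ for $x\in S$.

Let $\preceq$ be the order defined by the closed cone $M_{2j+1}$. Applying the divergence theorem twice in $y$, we find
$$\pm2j\sigma Q=\pm\int_{\partial\Omega}h^{2j}\,\nu\cdot A\bar X\ \preceq\ 2\int_{\partial\Omega}h^{2j}\,\nu\cdot y=2\int_\Omega h^{2j-1}\big(nh+2j(h-1)\big)\ \preceq\ (3n+2j)\sigma.$$
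So $\sigma(\lambda\pm Q)\in M_{2j+1}$ for $\lambda:=1+3n/(2j)$. The Markov–Lukács representation of $\lambda^{2j}-T^{2j}$ on $[-\lambda,\lambda]$ now gives $\sigma(\lambda^{2j}-Q^{2j})\in M_{6j+1}$. By Lemma 3,
$$(\tfrac12)^{2j-1}|\Omega|\,L(Q^{2j})\le L(\sigma Q^{2j})\le\lambda^{2j}L(\sigma)\le\lambda^{2j}(\tfrac32)^{2j-1}|\Omega|.$$
Hence $|L(Q)|\le3\lambda$. $\square$

## 5. High orders: the Weyl calculus

It remains to prove the upper bound in Theorem 2(ii). Fix a feasible solution $L$ of $(P_k)$, and put $r:=\lfloor(k-1)/2\rfloor$. We assume $0\in S$. Fix a bounded open convex set $U\supseteq S$, and let $D:=U-U$.

**Notation 9.** For a function $F$ on an open set $V\subseteq\mathbb R^n$, let $\|F\|_V$ be the infimum of the total variations of the complex measures $\mu$ with
$$F(x)=\int e^{iy\cdot x}\,d\mu(y)\qquad(x\in V).\tag{9}$$
The functions of finite norm form a Banach algebra, whose norm dominates the supremum norm.

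**Lemma 10.** *Let $V$ be nonempty, bounded, open and convex.*

*(i) For affine $a$ and $z\in\mathbb C$, we have $\|e^{za}\|_V\le\sup_V|e^{za}|$.*

*(ii) For $q\in\mathbb R[\bar X]_l$, we have $\|q\|_V\le2^{n/2}6^l\sup_V|q|$.*

*Proof.* (i) We may assume that $z$ is real and positive. With $b:=\sup_Va$, we have $e^{za}=e^{zb}e^{-z|b-a|}$ on $V$. The function $e^{-z|\cdot|}$ is the Fourier transform of a probability measure on $\mathbb R$.

(ii) Put $q_t(x):=|V|^{-1}\int_Vq((1-t)x+tz)\,dz$. For $\frac12\le t\le1$ and $x\in V$, this equals $|V|^{-1}t^{-n}$ times the convolution of $q\mathbf 1_V$ and $\mathbf 1_{-tV}$, evaluated at $(1-t)x$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\|q_t\|_V\le2^{n/2}\sup_V|q|$.

Now $q_t$ is a polynomial in $t$ of degree at most $l$, and $q_0=q$. Interpolate at the $l+1$ Chebyshev extremal points of $[\frac12,1]$. The absolute values of the Lagrange polynomials at $0$ add up to $T_l(3)\le6^l$. $\square$

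Let $H$ be the complex Hilbert space obtained from $\mathbb C[\bar X]_r$ and the form $\langle q,q'\rangle:=L(q\overline{q'})$ by dividing out the null space. For $y\in\mathbb R^n$ and $q\in\mathbb R[\bar X]_r$, the number $L((y\cdot\bar X)q^2)$ lies in $(y\cdot S)L(q^2)$. So the formula
$$\langle A_yq,q'\rangle:=L\big((y\cdot\bar X)q\overline{q'}\big)$$
defines a self-adjoint operator on $H$ with spectrum in the interval $y\cdot S$. We extend $y\mapsto A_y$ linearly to $\mathbb C^n$. These operators need not commute. The following construction is the Weyl calculus of [And].

**Lemma 11.** *There is an $\operatorname{End}(H)$-valued distribution $W$, supported in $S$, with the following properties.*

*(i) If $F$ is smooth and (9) holds on $U$, then $W(F)=\int e^{iA_y}d\mu(y)$. In particular, $\|W(F)\|\le\|F\|_U$.*

*(ii) For polynomials $p,q$ with $\deg p+\deg q\le r$, we have $W(p)q=pq$ in $H$.*

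*Proof.* The Hermitian part of $-iA_\zeta$ is $A_{\operatorname{Im}\zeta}$. Hence
$$\|e^{-iA_\zeta}\|\le\exp\big(\max_{x\in S}\operatorname{Im}\zeta\cdot x\big).$$
The Paley–Wiener–Schwartz theorem [Hör, 7.3.1] gives a distribution $W$ supported in $S$ with $W(e^{i\zeta\cdot x})=e^{iA_\zeta}$. Statement (i) follows by mollifying the right-hand side of (9) and passing to the limit.

Differentiation gives $W((y\cdot\bar X)^l)=A_y^l$. These powers span the forms of degree $l$, and $A_yq=(y\cdot\bar X)q$ whenever $\deg q<r$. This proves (ii). $\square$

The next lemma is the main step. It bounds $L(p)$ by norms on small pieces of $U$, without a factor for the number of pieces.

**Lemma 12.** *Let $\kappa$ be an integer with $n\le\kappa\le r/18$, and let $0<\rho\le n/\kappa$. If $p\in\mathbb R[\bar X]_{2\kappa}$ and $|p|\le1$ on $U$, then*
$$|L(p)|\le1+\Big(\frac{Cn}{\kappa\rho}\Big)^n\sup_{w\in\mathbb R^n}\|p\|_{U\cap(w+\rho D)}.$$

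*Proof.* Let $\Omega:=\kappa D^\circ$. For $y,y'\in\Omega$, consider the entire function
$$\Theta(t):=\big\langle e^{-itA_{y'}}\,W(p\,e^{it(y'-y)\cdot x})\,e^{itA_y}1,\ 1\big\rangle.$$
By Lemma 11(ii), its Taylor expansion agrees with the constant $L(p)$ up to order $16\kappa$. Lemma 10 gives $\|p\|_U\le e^{4\kappa}$ and $|\Theta(t)|\le e^{4\kappa+4\kappa|t|}$. The Schwarz lemma on the disc of radius $3$ yields
$$|\Theta(1)-L(p)|\le2(e/3)^{16\kappa}\le1.\tag{10}$$

Use coordinates in an orthonormal basis of $H$. For a smooth $H$-valued function $u$, put $[u]:=\sum_{a,b}W_{ab}(p\,u_b\overline{u_a})$. Define
$$v_y:=e^{iA_y}1,\qquad u(x):=|\Omega|^{-1}\int_\Omega e^{-iy\cdot x}v_y\,dy.$$
The $v_y$ are unit vectors. Averaging (10) over $y$ and $y'$ gives $|L(p)|\le1+|[u]|$.

Choose an even $\alpha\in C_c^\infty(\frac\rho2D)$ with $0\le\alpha\le1$ and $\int\alpha\ge\frac12|\frac\rho2D|$. Then $\chi:=\alpha*\alpha$ is supported in $\rho D$, and
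$$\chi(x)=\int e^{i\xi\cdot x}b(\xi)\,d\xi,\qquad b:=(2\pi)^{-n}\hat\alpha^2\ge0.$$
Since $\chi(0)\le\int\alpha$ and $\int\chi^2\ge(\int\alpha)^4/|\rho D|$, we have
$$\chi(0)^2\Big/\!\int\chi^2\le4^{n+1}/|\rho D|.\tag{11}$$

Put $u^w:=\chi(\cdot-w)\,u$. Then $[u]\int\chi^2=\int[u^w]\,dw$. Moreover $u^w(x)=\int e^{i\xi\cdot x}c_w(\xi)\,d\xi$, where
$$c_w(\xi):=|\Omega|^{-1}\int_\Omega e^{-i(\xi+y)\cdot w}\,b(\xi+y)\,v_y\,dy.$$
Suppose that $\mu$ represents $p$ on $V_w:=U\cap(w+\rho D)$. As $u^w$ vanishes outside $w+\rho D$, Lemma 11(i) gives
$$[u^w]=\iiint\big\langle e^{iA_{y+\xi-\xi'}}c_w(\xi),c_w(\xi')\big\rangle\,d\mu(y)\,d\xi\,d\xi'.$$
Hence $|[u^w]|\le\|p\|_{V_w}(\int|c_w|)^2$.

Let $b^*(\xi):=\sup_{y\in\Omega}b(\xi+y)$. Minkowski's integral inequality and Plancherel's theorem in $w$ give
$$\int\Big(\int|c_w(\xi)|\,d\xi\Big)^2dw\le(2\pi)^n|\Omega|^{-1}\Big(\int b^*\Big)^2.\tag{12}$$

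To estimate $b^*$, let $\Omega_{\mathbb C}:=\{\zeta\in\mathbb C^n\mid\sup_{x\in D}|\zeta\cdot x|\le\kappa\}$. This set is convex and circled, and it contains $\Omega$. For $y\in\Omega$, the value $|\hat\alpha(\xi+y)|^2$ is at most the mean of $|\hat\alpha|^2$ over $\xi+y+\Omega_{\mathbb C}$. So it is at most $4^n$ times the mean over $\xi+2\Omega_{\mathbb C}$. For $\zeta\in2\Omega_{\mathbb C}$, Plancherel's theorem gives
$$\int|\hat\alpha(\xi+\zeta)|^2d\xi\le e^{2\kappa\rho}\int|\hat\alpha|^2.$$
Thus $\int b^*\le(4e^2)^n\chi(0)$. Together with (11) and (12), this shows
$$|[u]|\le\frac{C^n}{(\kappa\rho)^n|D|\,|D^\circ|}\,\sup_w\|p\|_{V_w}.$$
The Bourgain–Milman inequality [BoM] states that $|D|\,|D^\circ|\ge(c/n)^n$ for every symmetric convex body $D$. This finishes the proof. $\square$

We apply Lemma 12 to a function of $f$ that grows quickly beyond the value $1$. Let
$$P(z):=\frac{1-T_j(z)}{j^2(1-z)}.$$
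This polynomial satisfies $0\le P\le1$ on $[-1,1]$ and $P(1)=1$. Its Taylor coefficients at $1$ are nonnegative.

**Lemma 13.** *Let $\deg f\le d$ and $|f|\le1$ on $U$. Let $j\ge n$ and $\rho:=n/(100d^2j)$. Then $\|P(f)^2\|_V\le C^n$ for every nonempty $V=U\cap(w+\rho D)$.*

*Proof.* Put $\tau:=(n/j)^2$ and fix $x_0\in V$, so that $V\subseteq x_0+2\rho D$. Expand $f$ at $x_0$ as $f=a+h$. Here $a$ is affine, and $h=\sum_{l\ge2}f_l$ with $f_l$ homogeneous of degree $l$ in $\bar X-x_0$.

Markov's inequality on segments in $U$ gives $\sup_U|\partial_vq|\le4d^2\sup_U|q|$ for $v\in D$ and $\deg q\le d$. Hence $|f_l|\le(8d^2\rho)^l/l!$ on $V$. Expand $h^\nu$ and apply Lemma 10(ii) to each product. Since $48d^2\rho\le\frac12\sqrt\tau$, we get
$$\|h^\nu\|_V\le2^{n/2}\Big(\sum_{l\ge2}\frac{(48d^2\rho)^l}{l!}\Big)^\nu\le2^{n/2}(\tau/4)^\nu.$$
Also $|h|\le\tau$, and so $|a|\le1+\tau$, on $V$.

Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}z|\le1+2\tau$, $|\operatorname{Im}z|\le\tau$. For $z\in\Gamma$, there is $\omega\in\{\pm1,\pm i\}$ with $\operatorname{Re}\,\omega(z-a)\ge\tau$ on $V$. Lemma 10(i) and the formula
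$$(z-a)^{-1}=\omega\int_0^\infty e^{-s\omega(z-a)}\,ds$$
give $\|(z-a)^{-1}\|_V\le1/\tau$. The series $(z-f)^{-1}=\sum_\nu h^\nu(z-a)^{-\nu-1}$ then shows that $\|(z-f)^{-1}\|_V\le2^{n/2+1}/\tau$.

The polynomials $P$ and $j^2(1-z)P$ have degree at most $j$ and are bounded by $2$ on $[-1,1]$. The contour lies within distance $3\tau$ of this interval. By Bernstein's growth estimate, both are at most $2e^{Cj\sqrt\tau}=2e^{Cn}$ in absolute value on $\Gamma$. Therefore
$$\int_\Gamma|P(z)|^2\,|dz|\le C^n\int_\Gamma\frac{|dz|}{(1+j^2|1-z|)^2}\le\frac{8C^n}{j^2}.$$
Cauchy's formula $P(f)^2=\frac1{2\pi i}\int_\Gamma P(z)^2(z-f)^{-1}dz$ proves the claim, because $j^2\tau\ge1$. $\square$

*Proof of Theorem 2.* By Propositions 7 and 8, only the upper bound in (ii) is left. Let $\deg f\le d$ and $|f|\le1$ on $U$. Put
$$j:=\lfloor r/(18d)\rfloor,\qquad\lambda:=C_1n\log d,$$
with a large absolute constant $C_1$. The hypothesis on $k$ allows us to assume $n\le\lambda\le j$. Apply Lemmas 12 and 13 with $\kappa:=dj$. Since $\kappa\rho=n/(100d)$, we get
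$$L(P(f)^2)\le(C_0d)^n$$
for an absolute constant $C_0$ that does not depend on $C_1$.

Define $\varepsilon$ by $1+\varepsilon=\cosh(\lambda/j)$. Then $\varepsilon\le\lambda^2/j^2$ and $P(1+\varepsilon)\ge(\cosh\lambda-1)/\lambda^2$. So $\Lambda:=P(1+\varepsilon)^2-1\ge(C_0d)^n$ if $C_1$ is large enough. As $P^2$ is convex on $[1,\infty)$ and $P(1)=1$, we have
$$z\le1+\varepsilon+\frac\varepsilon\Lambda P(z)^2\qquad\text{for all }z\in\mathbb R.$$
The difference of the two sides is a sum of squares. Substituting $f$ and applying $L$ gives
$$L(f)\le1+2\varepsilon\le1+C\Big(\frac{nd\log d}k\Big)^2.$$
The bound does not depend on $U$. Letting $U$ shrink to $S$ and scaling, we obtain it for every polynomial of degree at most $d$ that is bounded by $1$ on $S$. For an arbitrary objective $f$, apply it to $1-2(f-f^*)/(f^{\max}-f^*)$. $\square$
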